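# Optimal Sample Sizes for Information Fusion in Non-Linear System Identification under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract** - *We study the fusion of a plant model with iid measurements of its parameters and outputs, under the covariance-weighted cost of Barhen and Rao. Their guarantee assumes bounded measurements and a linearized model, and asks for a sample of order $\epsilon^{-2}$, up to a logarithm, to reach excess cost $\epsilon$. We allow any continuous model on a closed parameter set, and any noise with nonsingular covariance and a known kurtosis bound. For small $\epsilon$ we determine the minimax sample size up to absolute constants, jointly in the dimensions, kurtosis, misfit, accuracy and confidence. It is of order $\epsilon^{-1}$ for affine models and for models without misfit, and of order $\epsilon^{-2}$ in the worst non-linear case. The main tool is an estimator of a bounded holomorphic function of a mean, derived from Jensen's formula, whose errors are sub-Gaussian under second moments alone. We do not obtain a polynomial-time algorithm.*

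**Keywords:** Information fusion, system identification, sensitivity analysis, heavy tails, minimax sample size.

## 1 Introduction

A model derived from plant equations is usually adjusted once measurements are available. In the formulation of Barhen and Rao [5], the adjustment minimizes a distance between the model and the mean measurement, weighted by the inverse noise covariance. Neither the mean nor the covariance is known. Their Theorems 3.1 and 3.2 concern bounded measurements and a linearized model with $d_\alpha$ parameters and $d_y$ outputs. They give a sample size of order $\epsilon^{-2}[d_\alpha\ln(1/\epsilon)+\ln(1/\delta)]$ for excess cost $\epsilon$ with probability $1-\delta$.

We remove both assumptions and find the optimal sample size. Let $\kappa$ be a known bound on the noise kurtosis, let $\tau$ bound the minimum cost, and let $\epsilon\le\tau+1/\kappa$. Up to absolute constants, one estimator succeeds with

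$$n=\kappa d_y+\frac{1+\kappa\tau}{\epsilon}\,[d_\alpha+\ln(1/\delta)] \tag{1.1}$$

measurements for affine models on closed convex sets, and with

$$n=\kappa d_y+\frac{(1+\kappa\tau)(\tau+\epsilon)}{\epsilon^2}\,[h+\ln(1/\delta)] \tag{1.2}$$

measurements for continuous models on closed sets. Here $h=\min\{d_\alpha+d_y,\ d_\alpha\ln(eL)\}$, and $L$ is the distortion defined in Section 2. For $\kappa\ge3$ and small $\epsilon,\delta$, we show that (1.1) is necessary for every unconstrained affine model, and that (1.2) is necessary in the worst case for every $L\ge2$. The kurtosis factor, which is absent from [5], is needed under the hypotheses of that paper as well (Section 3.3).

The difficulty lies in the unknown weight matrix, whose estimation has a first-order effect when the model does not fit [13]. Means and covariances can be estimated with sub-Gaussian confidence from heavy-tailed data [1, 7, 17]. Substituting these estimates gives bounds with the full dimension $d=d_\alpha+d_y$ in place of $d_\alpha$ or $h$. Avoiding this loss calls for bias reduction, which has been developed for normal models [14], for regression [9], and for general means by U-statistic expansions [20].

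The closest results known to us are those of Chang and Kuchibhotla [8]. Under fourth moments, they estimate bilinear forms of an inverse covariance at rate $n^{-1/2}$ when $d\ln^2 n=o(n)$. Liu *et al.* [16] treat related forms when $d\lesssim n/\ln^3n$. These papers give moment bounds and normal approximations. Raising their confidence by a median over subsamples multiplies the dimension requirement by $\ln(1/\delta)$.

We obtain error of order $\sqrt{\kappa\ln(1/\delta)/n}$ for such forms as soon as $n\gtrsim\kappa[d+\ln(1/\delta)]$. This additive dependence lets us handle all parameter values at once, and leads to (1.1) and (1.2). Unlike [8], we do not address efficient constants or fast computation. A gap between convex and non-convex classes, similar to that between (1.1) and (1.2), is known for squared-loss regression [15].

Section 2 fixes the setting. Section 3 contains the estimator and the upper and lower bounds. Section 4 applies them to sigmoid networks.

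## 2 Problem Formulation

The measurements $Z_i=(\hat\alpha_i,\hat y_i)\in\mathbb R^{d}$, $i=1,\dots,n$, are iid copies of $Z$, with unknown mean $\mu$ and unknown nonsingular covariance $C$. The model is a known continuous map $M:\Theta\to\mathbb R^{d_y}$ on a nonempty closed set $\Theta\subseteq\mathbb R^{d_\alpha}$. Put $g(\theta)=(\theta,M(\theta))$ and $\mathcal G=g(\Theta)$. We write $|v|$ for the Euclidean norm and $\|v\|_C^2=v^TC^{-1}v$. The letter $c$ denotes positive absolute constants that may change from line to line.

The fusion cost is

$$R(\theta)=\|g(\theta)-\mu\|_C^2 . \tag{2.1}$$

This is Eq (2.2) of [5], with the covariances taken to be those of the measurements. It has a minimizer $\theta^*$, since $\mathcal G$ is closed. Four quantities govern the sample size.

(i) *Kurtosis.* We know a number $\kappa\ge1$ such that

$$E[(u^T(Z-\mu))^4]\le\kappa\,(u^TCu)^2\quad\text{for all }u. \tag{2.2}$$

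Bounded measurements satisfy this with $\kappa=\sup\|Z-\mu\|_C^2$, and Gaussian measurements with $\kappa=3$.

(ii) *Misfit.* Let $R(\theta^*)\le\tau$, and put $r=\tau+1/\kappa$. In [5], $\tau$ bounds the maximum of $R$.

(iii) *Distortion.* The distortion is at most $L\ge1$ if some norm $|\cdot|_0$ on $\mathbb R^{d_\alpha}$ satisfies

$$|\theta-\theta'|_0\le\|g(\theta)-g(\theta')\|_C\le L|\theta-\theta'|_0\quad\text{on }\Theta .$$

The value $L=\infty$ imposes no condition. Put $h=\min\{d,\ d_\alpha\ln(eL)\}$. Consider a subset of $\mathcal G$ whose pairwise $\|\cdot\|_C$-distances lie in $[s,Ks]$, with $K\ge1$. Comparing volumes in $\mathbb R^d$ and in $\mathbb R^{d_\alpha}$ bounds its size by

$$\min\{(3K)^d,(3KL)^{d_\alpha}\}\le(3K)^h. \tag{2.3}$$

(iv) *Growth.* Given $\epsilon>0$, let $B\ge1$ satisfy

$$\|g(\theta)-g(\theta^*)\|_C^2\le B\,[\epsilon+R(\theta)-R(\theta^*)]\quad\text{on }\Theta. \tag{2.4}$$

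The left side is at most $2R(\theta)+2R(\theta^*)$, so $B=2+4\tau/\epsilon$ is always valid. If $M$ is affine and $\Theta$ is convex, then $L=1$, and the projection inequality for convex sets gives $B=1$. This is the linearized case of [5].

## 3 Higher-Order Sensitivity Analysis

The difference between the costs of two parameter values is a holomorphic function of the first two moments of $Z$, however irregular $M$ may be. We first estimate such functions, and then use the estimates to compare parameter values.

### 3.1 Holomorphic Functions of a Mean

Let $\|\cdot\|$ be a norm on the complex space $\mathbb C^N$. Let $\psi$ be holomorphic on its open unit ball, real at real points, and bounded by $1$ in modulus. We estimate $\psi(\nu)$ from iid vectors $Y_1,\dots,Y_n\in\mathbb R^N$ with mean $\nu$, given a scale $\sigma\ge1$.

For a polynomial $p$ of degree at most $n/2$, define

$$U[p]=\sum_{j\le n/2}\frac1{(n)_j}\sum_{i_1<\dots<i_j}p^{(j)}(0)[Y_{i_1},\dots,Y_{i_j}],$$

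where $(n)_j=n(n-1)\cdots(n-j+1)$ and $p^{(j)}$ is the $j$th derivative as a multilinear form. This unbiased estimate of $p(\nu)$ underlies [8, 20]. We apply it to the exponential of $\psi$. For linear $\psi$, real and complex exponential moments were used in [7] and [3], respectively.

Let $q=\lfloor n/(c_1\sigma^2)\rfloor$, where $c_1\ge2$ is an absolute constant fixed below. For $\lambda\in\mathbb C$, let $p_\lambda$ be the Taylor polynomial of $e^{\lambda\psi}$ at $0$ of degree $q-1$. Then $T(\lambda)=U[p_\lambda]$ is entire and $T(0)=1$. Let $t_0=\lfloor q^2\sigma^2/(16n)\rfloor$. For $t=1,\dots,t_0$ put $\varrho=\sqrt{nt}/\sigma$, so that $\varrho\le q/4$, and define

$$\hat\psi_t=\frac1{\pi\varrho}\int_0^{2\pi}\ln|T(\varrho e^{\mathrm i\phi})|\cos\phi\,d\phi .$$

We combine these estimates by intersecting intervals, as in [11]. Let $I_t$ be the closed interval with center $\hat\psi_t$ and radius $42\sigma\sqrt{t/n}$. Take the least $k\in\{1,\dots,t_0+1\}$ for which $[-1,1]\cap\bigcap_{t=k}^{t_0}I_t$ is nonempty, and let $\hat\psi$ be the midpoint of this set.

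**Theorem 3.1** *Suppose that $\|\nu\|\le1/4$, and that $E|\ell(Y_1-\nu)|^2\le\sigma^2$ for every complex linear functional $\ell$ of norm at most $1$. Let $w=E\|G\|$, where $G$ is a centered Gaussian vector with the covariance of $Y_1$. If $n\ge c(w^2+\sigma^2)$, then for all $t\ge1$,*

$$P\left[|\hat\psi-\psi(\nu)|>c\sigma\sqrt{t/n}\right]\le e^{-t}.$$

**Proof:** *Step 1: comparison with a complex Gaussian.* Write $Y_1-\nu=\sum_k\xi_kb_k$, where the $b_k\in\mathbb R^N$ are fixed and the $\xi_k$ are centered orthonormal real random variables. Put $W=\sqrt{2/n}\sum_k\gamma_kb_k$, where the $\gamma_k$ are independent standard complex Gaussians, $E|\gamma_k|^2=1$. We claim that

$$E|U[p]|^2\le E|p(\nu+W)|^2. \tag{3.1}$$

The statistic $U[p]$ is symmetric, is affine in each $Y_i$, and equals $p(y)$ when all $Y_i=y$. By polarization these properties determine it. Its formula therefore remains valid with $p^{(j)}(\nu)$ and $Y_i-\nu$ in place of $p^{(j)}(0)$ and $Y_i$. In that form, terms with different index sets are orthogonal. Hence

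$$E|U[p]|^2=\sum_j\frac{\zeta_j}{j!\,(n)_j},\qquad \zeta_j=\sum_{k_1,\dots,k_j}\left|p^{(j)}(\nu)[b_{k_1},\dots,b_{k_j}]\right|^2 .$$

The monomials $\prod_k\gamma_k^{m_k}$ are orthogonal with squared norms $\prod_km_k!$ (see [4]). Thus $E|p(\nu+W)|^2=\sum_j(2/n)^j\zeta_j/j!$. Since $(n)_j\ge(n/2)^j$ for $j\le n/2$, Eq (3.1) follows.

*Step 2: the second moment of $T$.* We use Gaussian concentration [6]: a $K$-Lipschitz function $F$ of a standard Gaussian vector satisfies $Ee^{s(F-EF)}\le e^{s^2K^2/2}$ for real $s$. In particular, $F-EF$ has $L^2$ norm at most $K$ and $L^{2q}$ norm at most $cK\sqrt q$.

By hypothesis, $\sum_k|\ell(b_k)|^2\le\sigma^2$ whenever $\ell$ has norm at most $1$. So $W$ is a $(\sigma/\sqrt n)$-Lipschitz image of a real standard Gaussian vector. Also $E\|W\|\le2w/\sqrt n$. Choosing first $c_1$ and then the constant in the sample size large enough, we have $t_0\ge\max\{1,n/(c\sigma^2)\}$ and

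$$(E\|W\|^{2q})^{1/(2q)}\le(2w+c\sigma\sqrt q)/\sqrt n\le1/8. \tag{3.2}$$

In particular, $\Omega=\{\|W\|\le1/4\}$ has probability at least $1/2$.

Fix an integer $1\le t\le t_0$ and $\lambda=\varrho e^{\mathrm i\phi}$. By Cauchy's estimate,

$$\Phi(x)=\mathrm{Re}\,[e^{\mathrm i\phi}(\psi(\nu+x)-\psi(\nu))]$$

is $2$-Lipschitz on $\|x\|\le1/4$. Extend it from that ball to a $2$-Lipschitz function on $\mathbb C^N$. Multiplication by a unit complex number preserves both the law and the norm of $W$. The mean value property therefore gives $E[\Phi(W)1_\Omega]=0$. Hence

$$|E\Phi(W)|\,P(\Omega)=\left|E[(\Phi(W)-E\Phi(W))1_\Omega]\right|\le2\sigma/\sqrt n,$$

and concentration yields $Ee^{2\varrho\Phi(W)}\le e^{8\sqrt t+8t}\le e^{16t}$.

Again by Cauchy's estimate, the homogeneous term of degree $j$ of $e^{\lambda\psi}$ has modulus at most $e^\varrho\|y\|^j$ at every $y$. On $\Omega$ we have $\|\nu+W\|\le1/2$, so

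$$|p_\lambda(\nu+W)|\le|e^{\lambda\psi(\nu+W)}|+2e^\varrho2^{-q}.$$

Off $\Omega$ we have $\|\nu+W\|\le2\|W\|$ and $4\|W\|>1$, so

$$|p_\lambda(\nu+W)|\le e^\varrho\sum_{j<q}2^{-j}(4\|W\|)^j\le2e^\varrho(4\|W\|)^q .$$

Together with (3.1), (3.2) and $\varrho\le q/4$, these bounds give

$$\left(E|T(\lambda)e^{-\lambda\psi(\nu)}|^2\right)^{1/2}\le e^{8t}+4e^{2\varrho}2^{-q}\le e^{9t}. \tag{3.3}$$

*Step 3: Jensen's formula.* Let $u(\phi)=\ln|T(\lambda)e^{-\lambda\psi(\nu)}|$ at $\lambda=\varrho e^{\mathrm i\phi}$, and let $\langle\cdot\rangle$ denote the average over $\phi$. The function $T(\lambda)e^{-\lambda\psi(\nu)}$ is entire and equals $1$ at $0$. By Jensen's formula, $u$ is integrable and $\langle u\rangle\ge0$ for every sample. Thus $\langle|u|\rangle\le2\langle u^+\rangle$. Since $\langle\cos^2\phi\rangle=1/2$,

$$|\hat\psi_t-\psi(\nu)|=\frac2\varrho\,|\langle u\cos\phi\rangle|\le\frac4\varrho\langle u^+\rangle .$$

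By convexity of the exponential and (3.3),

$$E\exp\left(\frac\varrho2|\hat\psi_t-\psi(\nu)|\right)\le1+\langle Ee^{2u}\rangle\le e^{19t}.$$

Markov's inequality now gives $P[\psi(\nu)\notin I_t]\le e^{-2t}$.

*Step 4: all confidence levels.* With probability at least $1-\sum_{s\ge t}e^{-2s}\ge1-e^{-t}$, all of $I_t,\dots,I_{t_0}$ contain $\psi(\nu)$. Then $\hat\psi\in I_t$, so the error is at most $84\sigma\sqrt{t/n}$. Non-integer $t\le t_0$ are handled by rounding up. For $t>t_0$, the error is always at most $2\le c\sigma\sqrt{t/n}$. □

### 3.2 Correlated Parameters and Outputs

The fusion method has three stages. The first normalizes the measurements, using half of the sample. It is a median-of-means construction of the kind analyzed in [10].

**Lemma 3.1** *Assume (2.2). There are estimates $\mu_0$ and $C_0\succ0$, depending only on $\kappa$ and the sample, with the following property. If $\delta\le1/2$ and $n\ge c\kappa[d+\ln(1/\delta)]$, then with probability at least $1-\delta/2$,*

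$$|C_0^{-1/2}(\mu-\mu_0)|\le\frac1{10\sqrt\kappa},\qquad\|C_0^{-1/2}CC_0^{-1/2}-I\|_{\rm op}\le\frac1{10}. \tag{3.4}$$

**Proof:** Let $b=\lceil6250\kappa\rceil$, and form $K=\lfloor n/(2b)\rfloor$ blocks of $2b$ measurements. Let $m_k$ be the mean of block $k$. Let $V_k$ be the average of $\frac12(Z-Z')(Z-Z')^T$ over $b$ disjoint pairs in that block. Say that the block *agrees* with $(m,V)$ in direction $u$ if

$$(u^T(m_k-m))^2\le\frac{u^TVu}{625\kappa},\qquad|u^T(V_k-V)u|\le\frac{u^TVu}{25}.$$

Call $(m,V)$ *admissible* if $V\succ0$ and, in every direction, more than half of the blocks agree with it. Let $(\mu_0,C_0)$ be an admissible pair, or $(0,I)$ if there is none.

If $u^TCu=1$, the variances of $u^Tm_k$ and $u^TV_ku$ are at most $1/(2b)$ and $2\kappa/b$. By Chebyshev's inequality, a block agrees with $(\mu,C)$ in direction $u$ with probability at least $3/4$. These events are defined by three polynomial inequalities of bounded degree in the block and the parameter $u\in\mathbb R^d$. Their VC dimension is therefore at most $cd$ [12]. By the Vapnik–Chervonenkis inequality [19], if $K\ge c[d+\ln(1/\delta)]$, all their frequencies are within $1/5$ of their probabilities, with probability at least $1-\delta/2$.

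In that case $(\mu,C)$ is admissible, so in each direction some block agrees with both $(\mu,C)$ and $(\mu_0,C_0)$. It follows that $\frac{12}{13}C_0\preceq C\preceq\frac{13}{12}C_0$ and

$$|u^T(\mu-\mu_0)|\le\frac{1+\sqrt{13/12}}{25\sqrt\kappa}\sqrt{u^TC_0u}\quad\text{for all }u,$$

which gives (3.4). □

We now apply $z\mapsto C_0^{-1/2}(z-\mu_0)$ to $\mathcal G$ and to the second half of the sample, and keep the same symbols. The cost, the kurtosis and the $\|\cdot\|_C$-distances do not change. For $v\in\mathcal G$ we write $R(v)=\|v-\mu\|_C^2$. The analysis is conditional on a first half satisfying (3.4), so that $|\mu|\le1/(10\sqrt\kappa)$ and $\|C-I\|_{\rm op}\le1/10$.

The second stage applies Theorem 3.1 to

$$Y=\left(2\sqrt\kappa\,Z,\ 2(ZZ^T-I)\right).$$

A pair consisting of a complex vector and a complex symmetric matrix is normed by the larger of the Euclidean and operator norms. We check the three hypotheses.

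- The mean satisfies $\|\nu\|\le2(0.1+0.01)<1/4$.
- For real unit $u$, we have $E(u^TZ)^4\le(\kappa^{1/4}\sqrt{1.1}+0.1)^4\le2\kappa$. Minkowski's inequality extends this to $E|u^TZ|^4$ for complex unit $u$. Every functional of norm at most $1$ is a convex combination of the maps $(x,S)\mapsto u^Tx$ and $(x,S)\mapsto u^TSu'$, with complex unit $u,u'$. By the Cauchy–Schwarz inequality we may take $\sigma^2=8\kappa$.
- The vector part of $G$ has expected norm at most $\sigma\sqrt d$. The norm of its matrix part $G_2$ is at most $2\max|u^TG_2u|$ over a $1/4$-net of the sphere with at most $9^d$ points. Hence $w\le c\sqrt{\kappa d}$.

Write a point of the unit ball as $(2\sqrt\kappa\,m,2S)$. Then $\|S-mm^T\|_{\rm op}<3/4$. So $Q=(I+S-mm^T)^{-1}$ is holomorphic on the ball, has norm at most $4$, and equals $C^{-1}$ at $\nu$.

Taking $\psi=u^TQv/(4|u||v|)$ already gives the result on bilinear forms stated in the introduction. In the original coordinates, for fixed $u,v$, $\delta\le1/2$ and $n\ge c\kappa[d+\ln(1/\delta)]$, the number $u^TC^{-1}v$ is estimated within $c\|u\|_C\|v\|_C\sqrt{\kappa\ln(1/\delta)/n}$ with probability at least $1-\delta$.

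For fusion, put

$$a=\kappa^{-1/2}+\min_{v\in\mathcal G}|v|,\qquad\mathcal G_0=\{v\in\mathcal G:|v|\le2a\}.$$

For $v,v'\in\mathcal G_0$, the function $(v-v')^TQ(v+v'-2m)$ equals $R(v)-R(v')$ at $\nu$, and its modulus is at most $20a|v-v'|$. Let $\hat\Delta(v,v')$ be its estimate from Section 3.1, after rescaling by this bound, with $\hat\Delta(v,v)=0$.

The third stage chains these estimates and makes a min-max selection of the type used in [2]. Let $J=\lceil\log_2n\rceil$ and $s_k=4a2^{-k}$ for $0\le k\le J$. Let $\mathcal N_k$ be a maximal subset of $\mathcal G_0$ with pairwise Euclidean distances greater than $s_k$. Let $\pi_kv$ be a point of $\mathcal N_k$ nearest to $v$. For distinct $v,v'\in\mathcal N_J$, define $j$ by $s_{j+1}<|v-v'|\le s_j$ and put

$$\hat D(v,v')=\hat\Delta(\pi_jv,\pi_jv')+\sum_{k=j+1}^J\left[\hat\Delta(\pi_kv,\pi_{k-1}v)-\hat\Delta(\pi_kv',\pi_{k-1}v')\right].$$

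Set $\hat D(v,v)=0$. The fused parameter $\hat\theta$ is the one corresponding to

$$\hat v\in\arg\min_{v\in\mathcal N_J}\ \max_{v'\in\mathcal N_J}\hat D(v,v').$$

It depends only on the model, $\kappa$ and the sample.

**Theorem 3.2** *In the setting of Section 2, let $0<\epsilon\le\tau+1/\kappa$ and $0<\delta\le1/2$. If*

$$n\ge c\left(\kappa d_y+\frac{B(1+\kappa\tau)}{\epsilon}\,[h+\ln(1/\delta)]\right), \tag{3.5}$$

*then*

$$P\left[R(\hat\theta)-R(\theta^*)>\epsilon\right]\le\delta. \tag{3.6}$$

*In particular, a constant multiple of (1.2) always suffices, and a constant multiple of (1.1) suffices for affine $M$ and convex $\Theta$. Moreover, $R(\hat\theta)\to R(\theta^*)$ almost surely as $n\to\infty$.*

**Proof:** Put $H=h+\ln(1/\delta)$. Since $1+\kappa\tau=\kappa r\ge\kappa\epsilon$ and $h\ge d_\alpha$, Eq (3.5) implies $n\ge c\kappa[d+\ln(1/\delta)]$. So Lemma 3.1 and Theorem 3.1 apply.

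Let $v^*\in\mathcal G$ correspond to $\theta^*$, and write $\mathcal E(v)=R(v)-R(v^*)$. For all $v\in\mathcal G$ we have $|v^*-\mu|\le\sqrt{11/9}\,|v-\mu|$, which gives $v^*\in\mathcal G_0$. Also $|v^*|\le\sqrt{1.1\tau}+|\mu|$, which gives $a\le2\sqrt r$. By Theorem 3.1, with $\eta=c\sqrt{\kappa r/n}$, every fixed pair in $\mathcal G_0$ satisfies

$$P\left[|\hat\Delta(v,v')-R(v)+R(v')|>\eta|v-v'|\sqrt t\right]\le e^{-t},\qquad t\ge1. \tag{3.7}$$

Let $v^\circ=\pi_Jv^*$. Then

$$\mathcal E(v^\circ)\le20as_J\le320r/n\le\epsilon/8 .$$

We only need to control the comparisons that involve $v^\circ$. Fix $j\le k$. Consider the ordered pairs at level $k$ of $\hat D(v,v^\circ)$ and $\hat D(v^\circ,v)$, over all $v\in\mathcal N_J$ with $s_{j+1}<|v-v^\circ|\le s_j$. Level $j$ refers to the first term. Each pair has length at most $3s_k$, and its endpoints lie within $2s_j$ of $v^\circ$. By (2.3) with $K=5\cdot2^{k-j}$, each endpoint has at most $16^{h(k-j+1)}$ possible values. So there are at most $e^{6h(k-j+1)}$ such pairs.

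Put $\omega=\sqrt{B\epsilon}$ and $i_j=|\log_2(s_j/\omega)|$. Apply (3.7) to these pairs with

$$t_{jk}=7h(k-j+1)+i_j+\ln(8/\delta).$$

The total failure probability is at most $\frac\delta8\sum_je^{-i_j}\sum_{l\ge1}e^{-l}\le\delta/2$.

Suppose that no failure occurs, and let $v\in\mathcal N_J\setminus\{v^\circ\}$ have index $j$. The exact cost differences telescope. Hence the errors of $\hat D(v,v^\circ)$ and $\hat D(v^\circ,v)$ are at most

$$\sum_{k\ge j}6\eta s_k\sqrt{t_{jk}}\le c\eta s_j\sqrt{H(1+i_j)}\le c\eta\sqrt H\,(\omega+s_j^2/\omega).$$

The last step uses $x\sqrt{1+|\log_2x|}\le2(1+x^2)$ for $x>0$.

Since $v^\circ$ is a net point nearest to $v^*$, we have $s_j\le2|v-v^\circ|\le4|v-v^*|$. By (2.4), $s_j^2\le18B[\epsilon+\mathcal E(v)]$. Both errors are therefore at most

$$c\eta\sqrt{BH/\epsilon}\;[\epsilon+\mathcal E(v)]\le\tfrac18[\epsilon+\mathcal E(v)],$$

where we used (3.5). This bound is trivial for $v=v^\circ$. Thus, for every $v\in\mathcal N_J$,

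$$\hat D(v^\circ,v)\le\frac\epsilon4,\qquad\hat D(v,v^\circ)\ge\frac78\mathcal E(v)-\frac\epsilon4 .$$

The first inequality and the definition of $\hat v$ give $\hat D(\hat v,v^\circ)\le\epsilon/4$. The second then gives $\mathcal E(\hat v)\le\epsilon$. Adding the failure probability of Lemma 3.1 proves (3.6).

For fixed $\epsilon$, Eq (3.5) allows $\delta$ to decrease exponentially in $n$. Almost sure convergence follows from the Borel–Cantelli lemma. □

### 3.3 Uncorrelated Parameters and Outputs

Theorem 3.1 of [5] concerns the cost obtained by deleting the off-diagonal blocks of $C$. The vectors $(\hat\alpha_{2i-1},\hat y_{2i})$ are iid with mean $\mu$ and exactly this block-diagonal covariance. Their two parts are independent, so their kurtosis is at most $\max(\kappa,3)$. Theorem 3.2 therefore covers that cost too, with $\tau$, $L$ and $B$ computed from the block-diagonal matrix.

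The sample size printed in [5] depends on the range of the outputs only through a logarithm. Its proof applies a deviation inequality for sample averages to an empirical cost that is not a sample average. The following example shows that no estimator has such a guarantee.

Let $M(\theta)=\theta$ on $[-1,1]$, and let $\hat\alpha=\pm1$ with equal probabilities. Independently, for large $b$ and $s\in\{1,2\}$, let $\hat y$ take each of the values $1\pm b$ with probability $s/(2b^2)$, and the value $1$ otherwise. Then

$$R(\theta)=\theta^2+(\theta-1)^2/s\le5,$$

and the inverse variances are at most $1$. The minimizers are $1/2$ and $1/3$, and no $\theta$ has excess cost at most $0.01$ for both values of $s$. The two laws are at total variation distance $1/b^2$. So $\epsilon=0.01$ requires $n\ge(1-2\delta)b^2$, which for small $\delta$ is of the order of the kurtosis.

### 3.4 Necessary Sample Sizes

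We return to the cost (2.1) and show that every term of (1.1) and (1.2) is needed.

**Theorem 3.3** *Let $d_\alpha,d_y\ge1$, $\kappa\ge3$, $\tau\ge0$, $0<\epsilon\le10^{-5}(\tau+1/\kappa)$ and $0<\delta\le1/8$.*

*(i) Let $M$ be any affine model on $\Theta=\mathbb R^{d_\alpha}$. An estimator satisfying (3.6) for all laws with kurtosis at most $\kappa$ and misfit at most $\tau$ needs a sample of size at least (1.1), up to an absolute constant.*

*(ii) For each $2\le L<\infty$ there is a model for which the same statement holds with (1.2), even if we admit only laws under which its distortion is at most $L$.*

**Proof:** Suppose that $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $K$, and that no $\theta$ has excess cost at most $\epsilon$ for two of them. An estimator satisfying (3.6) then identifies the law with probability at least $1-\delta$. Fano's inequality and the two-point bound [18] give $nK\ge(1-\delta)\ln m-\ln2$ and $nK\ge\ln(1/(4\delta))$. Together these yield

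$$cnK\ge\ln m+\ln(1/\delta). \tag{3.8}$$

Let $\mathcal T(\mu,C)$ be the mixture of $N(\mu,\kappa C/3)$, with weight $3/\kappa$, and the point mass at $\mu$. It has covariance $C$ and kurtosis $\kappa$. For a common mean, the divergence between two such laws is $3/\kappa$ times that between the corresponding Gaussians. We also use the fact that a ball of radius $\rho$ in $\mathbb R^k$ contains at least $(\rho/s)^k$ points at mutual distances at least $s$.

*Part (i).* The affine map $(\alpha,y)\mapsto(\alpha,y-M(\alpha))$ reduces the problem to $M=0$. Take $2^{d_\alpha}$ points $u_j$ in the unit ball of $\mathbb R^{d_\alpha}$ at mutual distances at least $1/2$. We write $e_1$ for a first coordinate vector.

Under $N((5\sqrt\epsilon\,u_j,0),I)$ the cost is $|\theta-5\sqrt\epsilon\,u_j|^2$. So (3.8) applies with $K=50\epsilon$.

If $\tau>0$, let $s=5\sqrt{\epsilon/\tau}$. Let $C_j$ be the covariance of $(G_1+su_je_1^TG_2,\ G_2)$, where $G_1,G_2$ are independent standard Gaussian vectors in $\mathbb R^{d_\alpha}$ and $\mathbb R^{d_y}$. Under $\mathcal T((0,-\sqrt\tau e_1),C_j)$ the cost is $|\theta-5\sqrt\epsilon\,u_j|^2+\tau$. So (3.8) applies with $K=6s^2/\kappa=150\epsilon/(\kappa\tau)$. These two families give the second term of (1.1).

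For the first term, let $p=192/\kappa$ if $\kappa\ge384$, and $p=1$ otherwise. Let $\xi$ be an independent Bernoulli variable with mean $p$. For $\beta\in\mathbb R^{d_y}$ and $\varsigma>0$, put

$$X=\xi(e_1+G_2),\qquad\hat\alpha=(\beta^TX)e_1+\varsigma G_1,\qquad\hat y=X-pe_1 .$$

This law is Gaussian when $p=1$. When $p\le1/2$, each linear form is a constant plus $\xi F$ plus an independent Gaussian, where $F$ is Gaussian and independent of $\xi$. The variance of $\xi F$ is at least $pEF^2/2$, and its central fourth moment is at most $48p(EF^2)^2$. Hence (2.2) holds in both cases.

The mean is $(p\beta_1e_1,0)$, so the misfit is zero. Applying the Cauchy–Schwarz inequality to the direction $(e_1,-\beta)$ gives

$$R(\theta)\ge(\theta_1-p\beta_1)^2/\varsigma^2 .$$

Draw $\beta$ from $N(0,I)$, and reveal $X$, $\beta^TX$ and $G_1$ for every measurement. These data determine the sample, and their law does not depend on $\varsigma$. If fewer than $d_y$ of the $X_i$ are nonzero, their span almost surely misses $e_1$. The conditional law of $\beta_1$ is then a nondegenerate Gaussian, so the conditional probability of success tends to $0$ as $\varsigma\to0$. By dominated convergence,

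$$1-\delta\le P\Big[\sum_i\xi_i\ge d_y\Big]\le\frac{np}{d_y}\le\frac{384\,n}{\kappa d_y}.$$

*Part (ii).* The model $M=0$ has distortion $1$ and requires the first term of (1.2). It suffices to find a model that requires the second term, and then to choose the harder of the two.

In the ball $|x|\le1/2$ of $\mathbb R^{d_\alpha}$, take at least $L^{d_\alpha}$ points separated by $1/(2L)$. In the ball of radius $1/16$ of $\mathbb R^{d_y-1}$, take $2^{d_y-1}$ points separated by $1/32$. Match as many points of the two sets as possible. By Kirszbraun's theorem, followed by projection onto the second ball, the matching extends to an $(L/4)$-Lipschitz map $f$ between the balls. (If $d_y=1$, then $f$ has no coordinates.) For a scale $\rho>0$, define the model on $|\theta|\le\rho/2$ by

$$g(\rho x)=\rho\left(x,\ f(x),\ \sqrt{1-|x|^2-|f(x)|^2}\right).$$

Its graph consists of points $\rho u$, where $|u|=1$ and the last coordinate of $u$ is at least $1/\sqrt2$. If $\frac34I\preceq C^{-1}\preceq I$, its distortion is at most $\sqrt{\frac83(1+L^2/16)}\le L$.

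Separating either the $x$ coordinates or the $f$ coordinates, we find points $\rho u_1,\dots,\rho u_m$ on the graph with $|u_j-u_k|\ge1/32$ and

$$m\ge\max\{2^{d_\alpha},\ \min(L^{d_\alpha},2^{d_y-1})\}.$$

Either $d\le2d_\alpha$ or $d\le3(d_y-1)$, so $c\ln m\ge h$.

Suppose first that $\tau\ge4\cdot10^4\epsilon$. Put $\rho=\sqrt\tau$ and $s=10^4\epsilon/\tau\le1/4$. We use two families.

- Under $N(s\rho u_j,I)$, the cost at $\rho u$ is $\tau(1-s)^2+\tau s|u-u_j|^2$. The divergences are at most $2s^2\tau$.
- Under $\mathcal T(0,(I-su_ju_j^T)^{-1})$, the cost is $\tau(1-s)+\frac14\tau s|u-u_j|^2|u+u_j|^2$. The divergences equal $\dfrac{3s^2[1-(u_j^Tu_k)^2]}{2\kappa(1-s)}\le3s^2/\kappa$.

Since $|u+u_j|^2\ge2$, excess cost at most $\epsilon$ forces $|u-u_j|^2\le2\cdot10^{-4}<64^{-2}$ in both families. So (3.8) applies to both, and gives

$$cn\ge(\tau+\kappa\tau^2)[h+\ln(1/\delta)]/\epsilon^2 .$$

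Finally, suppose that $\tau<4\cdot10^4\epsilon$. The restriction on $\epsilon$ implies $\kappa\tau<1$, so the second term of (1.2) is at most $c[h+\ln(1/\delta)]/\epsilon$. Take $\rho=65\sqrt\epsilon$ and the laws $N(\rho u_j,I)$. Their means lie on the graph and are more than $2\sqrt\epsilon$ apart. Eq (3.8) with $K=2\rho^2$ completes the proof. □

## 4 Feedforward Sigmoid Networks

Consider the identifier used in [5],

$$f_\theta(x)=\sum_{j=1}^l\frac{a_j}{1+e^{-\gamma(b_j^Tx+t_j)}},$$

whose $d_\alpha=l(d_x+2)$ weights lie in $[-A,A]$. With one operating point, $d_y=1$ and $h\le d_\alpha+1$. For $\epsilon\le\tau+1/\kappa$, Theorem 3.2 shows that

$$n\ge c\,\frac{(1+\kappa\tau)(\tau+\epsilon)}{\epsilon^2}\,[l(d_x+2)+\ln(1/\delta)]$$

measurements suffice without any linearization. The gain and the ranges of the weights and inputs enter only through the misfit $\tau$. If $\tau=0$, the bound is $c[l(d_x+2)+\ln(1/\delta)]/\epsilon$.

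With several operating points $x_1,\dots,x_{d_y}\in[-X,X]^{d_x}$, let $M(\theta)=(f_\theta(x_k))_{k\le d_y}$. Each sensitivity is at most $D=\max(1,A\gamma/4,AX\gamma/4)$ in modulus. If $\chi$ is the condition number of $C$, we may therefore use (1.2) with

$$L^2=\chi(1+d_\alpha d_yD^2).$$

The rate $1/\epsilon$ also holds when curvature is small relative to misfit. Suppose that, on $\Theta$,

$$\|g(\theta)-g(\theta^*)-g'(\theta^*)(\theta-\theta^*)\|_C\le\beta\,\|g(\theta)-g(\theta^*)\|_C^2 .$$

Expanding the cost and using first-order optimality of $\theta^*$ on the convex set $\Theta$ gives

$$R(\theta)-R(\theta^*)\ge(1-2\beta\sqrt\tau)\,\|g(\theta)-g(\theta^*)\|_C^2 .$$

So Theorem 3.2 applies with $B=2$ whenever $\beta\sqrt\tau\le1/4$.

## 5 Conclusions

For iid measurements with a known kurtosis bound, and in the parameter ranges of Theorem 3.3, we determined the minimax sample size of covariance-weighted fusion up to absolute constants. The result covers every unconstrained affine model, and the worst case among non-linear models of a given distortion. One estimator attains both bounds without knowing the misfit, the distortion or the confidence level. The key step uses Jensen's formula to turn a second-moment bound into an exponential deviation bound.

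The estimator uses high-order U-statistics and searches over nets, so it is far more expensive than the matrix formula of [5]. We leave open whether (1.1) can be attained in polynomial time, and how the bounds change for dependent or drifting measurements.
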